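# Beyond the Uniform Grid: Optimal Rounding Guarantees for Incoherent Hessians

Claude

*Autonomous unpublished manuscript*

## Abstract

QuIP bounds the error of adaptive weight rounding through two properties of the Hessian, its spectrum and its incoherence. We ask how strong a guarantee of this kind can be. For $m\times n$ weights and an incoherent Hessian of rank $k$ and norm one, QuIP guarantees a loss of $\tilde O(mk\cdot k/n)$. We prove two results. (1) On the integers, no algorithm improves this rate. For every spectrum and incoherence level we find the minimax loss up to an absolute constant, and QuIP's rounding step attains it. (2) On finite grids, the rate depends on the arithmetic of the grid points. For each $b\ge2$ there is a fixed $b$-bit grid on which every such Hessian admits a rounding with loss $\tilde O(mk\cdot(k/n)^{2^{b+1}-3})$, and no $b$-bit grid has a better exponent. At two bits, moving two grid points by less than $0.02$ raises the exponent from $1$ to $5$. The improved rounding comes from an existence proof that combines sunflowers with Diophantine approximation.

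## 1 Introduction

Post-training quantization replaces the weights $W$ of a linear layer by weights $\hat W$ from a small grid. Adaptive rounding [14] chooses $\hat W$ so that the errors cancel in the directions that matter, as measured by a Hessian $H$.

Chee, Cai, Kuleshov and De Sa [4] introduced QuIP and showed that this cancellation can be guaranteed when $H$ is *incoherent*, meaning that its eigenvectors have no large entries. Their rounding step, LDLQ, then beats nearest rounding by a factor of about $k/n$ on a Hessian of rank $k$. They also proved that LDLQ is optimal among linear feedback methods that round to the integers. This leaves open what incoherence can guarantee for other algorithms and other grids.

Our starting point is a counting argument. Suppose that the loss sees a group of $T$ weights only through their sum. On a uniform 2-bit grid this sum takes $3T+1$ values, but on a generic 2-bit grid it takes about $T^3/6$. The count gives a lower bound for every grid, and it suggests that the uniform grid is a poor choice. However, a general Hessian has no groups of interchangeable weights. Our main theorem shows that the counting bound is nevertheless achievable, up to logarithmic factors, on *every* incoherent low-rank Hessian.

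**Contributions.** (1) We construct incoherent Hessians with any prescribed spectrum that are hard for all rounding algorithms. (2) We sharpen the spectral bound of [4] until it matches this construction on the integers. (3) We determine the optimal exponent of $k/n$ at every bit width $b\ge2$. (4) We show that any improvement in the exponent requires both a non-uniform grid and a method that looks ahead at later weights.

## 2 Related Work

**Guarantees for error feedback.** LDLQ is equivalent to OPTQ [11, 4] and to Babai's nearest plane algorithm [5]. Further error bounds appear in [15, 24]. Ordentlich and Polyanskiy [16] and Li [12] analyze its loss after a Haar rotation. We study the worst case over all incoherent eigenbases, and we compare against all algorithms.

**Lower bounds.** Saab, Zhang and Zhang [19] prove volumetric lower bounds for several quantization formats. Their bounds apply to each Hessian and count all codewords, so at rank $k$ they decay exponentially in $n/k$. Ours apply to the hardest incoherent Hessian and decay polynomially.

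**Discrepancy and subset sums.** DiscQuant [3] and the null-space method of Sao et al. [20] choose between the two grid points adjacent to each weight. In our setting the certificate of [20] has the same order as that of LDLQ. Exponentially small errors are possible for subset sums of random vectors [2]. We know of no earlier guarantee that improves the exponent of $k/n$ for all incoherent Hessians.

**Non-uniform grids.** Lookup tables such as NF4 [6] are designed to fit the distribution of the weights. The effect studied here is arithmetic. It is closer to the use of rational independence in real interference alignment [13].

**Techniques.** Erdős and Sárközy [9] used sunflowers to find disjoint sets with equal sums; see also [18]. We apply their idea to vectors, where the modern spread lemma [1, 10] avoids losing a factor of $k$. We also use Maurey's sampling argument [17] and a convexity lemma in the spirit of Elton [8]. Our bound for LDLQ adapts a determinant argument from greedy approximation [7] and the classical proof of Carleman's inequality.

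## 3 Rounding With Incoherence: Lower Bounds

We use the proxy objective of [14, 4],
$$\ell(\hat W)=\operatorname{tr}\big((\hat W-W)H(\hat W-W)^T\big),$$
where $W\in\mathbb R^{m\times n}$ and $H$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$. As in [4], $H$ is *$\mu$-incoherent* if it has an orthonormal eigenbasis whose entries are at most $\mu/\sqrt n$ in magnitude. We take $1\le\mu\le\sqrt n$.

A *finite grid* is a finite set $A\subset[-1,1]$ that contains $\pm1$. It has $b$ bits if $|A|=2^b$. For a finite grid, or for $A=\mathbb Z$, define the optimal losses
$$\mathcal L^*_{\rm worst}(A,H)=\sup_{W}\ \inf_{\hat W\in A^{m\times n}}\ell(\hat W),\qquad \mathcal L^*_{\rm avg}(A,H)=\mathbf E_W\inf_{\hat W\in A^{m\times n}}\ell(\hat W).$$
Here $W$ ranges over, or is uniform on, $[-\frac12,\frac12]^{m\times n}$. As in the finite-grid theorem of [4], the weights stay a margin away from the ends of the grid. Our bounds involve the spectral sums
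$$\Psi_p=\sum_{i=1}^n\lambda_i\min\Big(1,\frac{\mu^2 i}{n}\Big)^p .$$

### 3.1 A Hessian That Is Hard for Every Algorithm

**Definition 1.** The *rational rank* of $A$ is the dimension of its linear span over $\mathbb Q$.

The lower bound uses only the following property of the grid:
$$\text{for every }T\ge1,\text{ the sums of $T$ elements of $A$ lie in at most }KT^{r-1}\text{ classes modulo }1.\tag{1}$$
It holds in each of these cases.

- For $\mathbb Z$, take $K=r=1$. For the uniform $b$-bit grid, take $r=1$ and $K=2^b$.
- For a finite grid of rational rank $r$, some $K$ depending on $A$ works. Indeed, $A$ generates a finitely generated subgroup of $\mathbb R/\mathbb Z$ of rank $r-1$.
- For any $N$-point grid, take $r=N-1$ and $K=2^{N-2}$. The class of a sum is determined by the multiplicities of the $N-2$ interior points.

**Theorem 1.** *Let $n$ be a power of two. For every spectrum and every $\mu$, there is a $\mu$-incoherent $H$ with that spectrum such that every grid satisfying (1) has*
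$$\mathcal L^*_{\rm avg}(A,H)\ \ge\ \frac{m\,\Psi_{2r-1}}{5\cdot16^rK^2}.$$

**Remarks.** One Hessian serves for all grids, and the algorithm may have unlimited running time. For a rank-$k$ projection and the uniform grid, the bound is $\Omega(mk^2/(n4^b))$. Up to logarithms, this is the finite-grid guarantee of [4, Theorem 7] when $\|W\|_F^2\asymp mn$.

### 3.2 LDLQ: Minimax Optimal on the Integers

Write $H=(U+I)D(U+I)^T$ with $U$ strictly upper triangular and $D$ diagonal. On the integers, LDLQ with nearest rounding has worst-case loss $\frac m4\operatorname{tr}(D)$ and average loss $\frac m{12}\operatorname{tr}(D)$ [4, Theorem 1]. Lemma 2 of [4] gives $\operatorname{tr}(D)\le\frac{\mu^2}n\operatorname{tr}(H^{1/2})^2$. This does not always match Theorem 1, and it is the upper bound that can be improved.

**Theorem 2.** *Every $\mu$-incoherent positive semi-definite $H$ satisfies $\operatorname{tr}(D)\le21\,\Psi_1$.*

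Together, the two theorems give the following.

**Corollary 3.** *Let $n$ be a power of two. With suprema over the $\mu$-incoherent Hessians of a given spectrum,*
$$\frac{m\Psi_1}{80}\ \le\ \sup_H\mathcal L^*_{\rm avg}(\mathbb Z,H)\ \le\ \sup_H\mathcal L_{\rm worst}(\mathsf{LDLQ},H)\ \le\ \frac{21\,m\Psi_1}{4}.$$

**Remarks.** Since $i\lambda_i\le\sqrt{\lambda_i}\sum_{j\le i}\sqrt{\lambda_j}$, we have $\Psi_1\le\frac{\mu^2}{n}\operatorname{tr}(H^{1/2})^2$. The gap is unbounded: for $\lambda_i=i^{-2}$ and $\mu=1$, the two sides have orders $(\log n)/n$ and $(\log n)^2/n$. At $\mu=\sqrt n$ we get $\Psi_1=\operatorname{tr}(H)$, in agreement with [4, Theorem 4].

## 4 Rounding With Incoherence: Diophantine Grids

For $r>1$, Theorem 1 leaves room for a much smaller loss. To use that room, the sums of grid points must be well separated as well as numerous.

### 4.1 The Optimal Exponent

**Definition 2.** Let $\theta=(\theta_1,\dots,\theta_r)$ be a basis of the rational span of a finite grid $A$. We say that $A$ has *type $\varepsilon\ge0$* if there is $c>0$ such that $|z\cdot\theta|\ge c\|z\|_\infty^{1-r-\varepsilon}$ for all nonzero $z\in\mathbb Z^r$.

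The choice of basis affects only $c$. If the span is a number field, then $A$ has type $0$. This is because the field norm of $z\cdot\theta$ is a nonzero rational with bounded denominator, while the other $r-1$ conjugates are $O(\|z\|_\infty)$.

Taking points from $\mathbb Q(2^{1/(N-1)})$ therefore gives $N$-point grids of type $0$ and rational rank $N-1$, arbitrarily close to any given $N$-point grid. A 2-bit example is
$$A=\{-1,\ -2^{1/3}/4,\ 2^{2/3}/5,\ 1\}\approx\{-1,\,-0.315,\,0.317,\,1\}.$$

**Theorem 4.** *Let $A$ be a finite grid with at least three points, rational rank $r$, and type $\varepsilon\le1/(2r)$. Put $\bar r=r-r^2\varepsilon$. There is $C=C(A,\varepsilon)$ such that for all $n\ge3$, all $1\le k\le n$, and every $\mu$-incoherent positive semi-definite $H$,*
$$\mathcal L^*_{\rm worst}(A,H)\ \le\ mn\left[C\lambda_1\Big(\frac{\mu^2k\ln^{18}n}{n}\Big)^{2\bar r}+3\lambda_{k+1}\right],$$
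*where $\lambda_{n+1}=0$.*

**Corollary 5.** *Let $n$ be a power of two and let $\mu=\tilde O(1)$. Let $\mathcal H$ be the set of $\mu$-incoherent Hessians of rank at most $k$ and operator norm at most one. Every fixed grid of type $0$ and rational rank $r$, with at least three points, satisfies*
$$\sup_{H\in\mathcal H}\mathcal L^*_{\rm worst}(A,H)=\tilde\Theta\big(mk\,(k/n)^{2r-1}\big).$$
*For every fixed $b\ge2$,*
$$\inf_{|A|=2^b}\ \sup_{H\in\mathcal H}\mathcal L^*_{\rm worst}(A,H)=\tilde\Theta\big(mk\,(k/n)^{2^{b+1}-3}\big).$$
*Both statements also hold for $\mathcal L^*_{\rm avg}$.*

**Remarks.** The hidden factors are powers of $\log n$, uniformly in $k$. The optimal grid can be fixed independently of $W$, $H$ and the dimensions. Almost every $N$-point grid has rational rank $N-1$ and every positive type, by the Borel–Cantelli lemma. Hence almost every grid is optimal up to a factor $n^{o(1)}$. Every grid of algebraic numbers also has every positive type, by Schmidt's theorem [21]. A grid symmetric about zero has rational rank at most $N/2$.

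| Optimal exponent of $k/n$ | 2 bits | 3 bits | 4 bits |
|---|---|---|---|
| Uniform grid | 1 | 1 | 1 |
| Best symmetric grid | 3 | 7 | 15 |
| Best grid | 5 | 13 | 29 |

### 4.2 Constructing the Rounding

Fix $A$ and $\varepsilon$ as in Theorem 4, and fix a point $a_*\in A\setminus\{\pm1\}$. Constants depend only on these choices. Write $L=\ln n$.

Let the rows of $B\in\mathbb R^{k\times n}$ be the top $k$ vectors of an incoherent eigenbasis. Its columns $b_j$ satisfy
$$\sum_jb_jb_j^T=I,\qquad \|b_j\|^2\le1/M,\qquad\text{where } M=\frac{n}{\mu^2k}\le n.$$
For each row $w$ of $W$, we seek $q\in A^n$ that makes $\|B(w-q)\|$ small. The first lemma would suffice if each column came in $T$ identical copies.

**Lemma 6.** *There is $C$ such that for every integer $T\ge C$ and every real $c$ with $|c|\le T/C$, there are $a_1,\dots,a_T\in A$ with*
$$\Big|\sum_{t=1}^T(a_t-a_*)-c\Big|\le CT^{1-\bar r}.$$

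In place of identical columns, we find many disjoint *sets* of columns with almost identical sums. All weights in one set receive the same grid value. The next lemma says that such sets can imitate any small real update, once a few exceptional coordinates are excluded.

**Lemma 7.** *There is $C$ with the following property. Let $g$ be an integer with $CL^6\le g\le M$. Let $\mathcal I\subseteq[n]$, let $\Pi$ be an orthogonal projection on $\mathbb R^k$ of rank $d\ge1$, and let $\Xi\subset\mathbb R^k$ have at most $n^2$ elements. Then there is $G\subseteq\mathcal I$ with $|\mathcal I\setminus G|\le CgdL^2$ for which the following holds.*

*For every $x$ supported on $G$ with $\|x\|_\infty\le1/(CL^4)$, there are $\zeta,\tau$ supported on $\mathcal I$ such that $a_*+(x+\zeta+\tau)_j\in A$ for all $j\in\mathcal I$, and*
$$\|\tau\|_\infty\le C(L^6/g)^{\bar r},\qquad\|\Pi B\zeta\|\le n^{-r},\qquad|\langle\xi,B\zeta\rangle|\le C\sqrt g\,\|\xi\|\quad(\xi\in\Xi).$$

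The vector $\tau$ is the error we accept. The vector $\zeta$ is negligible in the range of $\Pi$ and has controlled side effects elsewhere. Excluding the exceptional coordinates can cost us control of some directions, so we pass those directions to a fresh pool of coordinates.

> **Construction 1: Rounding one row**
> 1. Reserve $O(\log n)$ disjoint pools of coordinates. Set them to $a_*$, and adjust the other weights to preserve $Bw$.
> 2. Assign each pool a subspace of $\mathbb R^k$. The first receives all of $\mathbb R^k$. Each passes to the next the directions it cannot control, which make up at most half of its dimension.
> 3. Round the weights outside the pools stochastically.
> 4. Visit the pools in reverse order. Each uses Lemma 7 to cancel the current error in the directions it controls.

## 5 Extensions and Consequences

### 5.1 One-Pass Rounding Cannot Exploit the Grid

Call a method *one-pass* if its $j$th output column depends only on $H$, the first $j$ columns of $W$, and independent randomness. This class contains all linear feedback methods of [4], with or without clamping.

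**Theorem 8.** *On an $N$-point grid, every one-pass method has average loss at least $m\operatorname{tr}(D)/(12N^2)$. For the Hessian of Theorem 1, this is at least $m\Psi_1/(80N^2)$.*

**Remarks.** Changing only the algorithm leaves the exponent at $1$, by Theorem 1. Changing only the grid also leaves it at $1$, by Theorem 8. On the 2-bit grid of Section 4.1, every one-pass method is therefore suboptimal over $\mathcal H$ by a factor $\tilde\Omega((n/k)^4)$.

### 5.2 Hadamard Processing and Finite Precision

**The hard Hessian arises from a standard transform.** QuIP# [23] conjugates $H$ by a Hadamard matrix times a diagonal matrix of random signs. When $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, the signs cancel. With the Sylvester matrix, every draw then produces the Hessian of Theorem 1 for $\mu=1$.

**The grid need not be stored exactly.** Moving each grid point by at most $\delta$ changes $\|B(w-q)\|$ by at most $\delta\sqrt n$. Thus Theorem 4 continues to hold when the $2^b$ entries of the lookup table are stored with $r\log_2(n/k)+O(1)$ bits each.

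## 6 Conclusion

On the integers, spectrum and incoherence determine a minimax loss of order $m\Psi_1$, and LDLQ attains it. On finite Diophantine grids, the minimax exponent for low-rank Hessians is $2r-1$, where $r$ is the rational rank. The uniform grid has the smallest possible exponent, and almost every grid has the largest.

## A Limitations

Theorem 4 proves that a good rounding exists, but gives no efficient algorithm for finding it. Its logarithmic factors are too large to say anything at present layer widths, and we report no experiments.

For $r>1$, the bounds match on the low-rank class $\mathcal H$. We do not know whether $\Psi_{2r-1}$ is attainable for every decaying spectrum.

The lower bounds limit guarantees based on spectrum and incoherence alone. An analysis that uses further properties of a Haar or Kronecker rotation may do better.

## B Proofs for Section 3

The loss is a sum over rows, so we take $m=1$ in all proofs. We will use the following fact. If $X$ is uniform on $\mathbb R/\mathbb Z$ and $F\subset\mathbb R/\mathbb Z$ has at most $K$ points, then $\mathbf P(\operatorname{dist}(X,F)\le x)\le2Kx$. Hence
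$$\mathbf E\operatorname{dist}(X,F)^2\ge\int_0^{1/(2K)}2x(1-2Kx)\,dx=\frac1{12K^2}.\tag{2}$$

### Subsection 3.1 (A Hessian That Is Hard for Every Algorithm)

**Proof of Theorem 1.** Let $\nu=2^t$ be the power of two in $[n/\mu^2,2n/\mu^2)$. Let $V$ be the normalized Sylvester matrix of order $\nu$, so that $V_{ji}=(-1)^{\langle j,i\rangle}/\sqrt\nu$ with the indices $0,\dots,\nu-1$ written in binary. Let $H$ be block diagonal with blocks
$$H_a=V\operatorname{diag}(\lambda_{(a-1)\nu+1},\dots,\lambda_{a\nu})V^T,\qquad a=1,\dots,n/\nu.$$
It has the required spectrum and is $\mu$-incoherent.

The first $2^l$ columns of $V$ span the vectors that are constant on residue classes modulo $2^l$. Each class has $T=\nu/2^l$ elements. The projection $P_l$ onto this span satisfies
$$e^TP_le=\frac1T\sum_{\text{classes }\mathcal C}\Big(\sum_{j\in\mathcal C}e_j\Big)^2.$$

Let $e=\hat w-w$ be the error of any rounding on one block. A class sum of $w$ is uniform modulo $1$, while a class sum of $\hat w$ lies in a fixed set of at most $KT^{r-1}$ residues. With $p=2r-1$, (2) gives
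$$\mathbf E\,e^TP_le\ge\frac{\phi_l}{12K^2},\qquad\phi_l=2^l(2^l/\nu)^p.\tag{3}$$

Put $\sigma_l=\lambda_{2^l}$ for $l\le t$, and $\sigma_{t+1}=0$. Then $H_1\succeq\sum_{l=0}^t(\sigma_l-\sigma_{l+1})P_l$. Summing by parts and using $\phi_{l-1}\le\phi_l/4$,
$$\mathbf E\,\ell\ \ge\ \frac1{16K^2}\sum_{l=0}^t\sigma_l\phi_l\ \ge\ \frac{2^{-p}}{16K^2}\sum_{i\le\nu}\lambda_i(i/\nu)^p.$$

We also have $H_a\succeq\lambda_{a\nu}I$. Applying (3) with $l=t$ to every block gives
$$\mathbf E\,\ell\ \ge\ \frac{\nu}{12K^2}\sum_a\lambda_{a\nu}\ \ge\ \frac1{12K^2}\sum_{i>\nu}\lambda_i.$$

Since $\mu^2/n<2/\nu$, these two bounds imply $\Psi_p\le(16\cdot4^p+12)K^2\,\mathbf E\,\ell\le5\cdot16^rK^2\,\mathbf E\,\ell$. ∎

### Subsection 3.2 (LDLQ: Minimax Optimal on the Integers)

**Proof of Theorem 2.** View $H$ as the Gram matrix of vectors $h_1,\dots,h_n$. Then $D_{jj}$ is the squared distance from $h_j$ to the span of the later vectors. Sort these values as $d_1\ge\dots\ge d_n$, and let $S$ index the largest $s$ of them. Deleting the vectors outside $S$ can only increase the distances, so
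$$d_s^s\le d_1\cdots d_s\le\det H_{SS}.$$
Put $\nu=n/\mu^2$. We bound the determinant differently for $s\le\nu$ and for $s>\nu$.

Suppose $s\le\nu$. Write $H_{SS}=\sum_i\lambda_iy_iy_i^T$, where $y_i$ is the restriction of the $i$th eigenvector to $S$. Incoherence gives $\|y_i\|^2\le s/\nu$. Let $\omega_i=\min(1,i/s)^2$. The product of the $\omega_i$ over any $s$ distinct indices is at least $(s!/s^s)^2\ge e^{-2s}$. The Cauchy–Binet formula and the AM–GM inequality now give
$$d_s\le e^2\det\Big(\sum_i\omega_i\lambda_iy_iy_i^T\Big)^{1/s}\le\frac{e^2}\nu\sum_i\lambda_i\min(1,i/s)^2.$$
Since $\sum_{s\le\nu}\min(1,i/s)^2\le\min(\nu,2i)$, we obtain $\sum_{s\le\nu}d_s\le2e^2\Psi_1$.

Suppose $s>\nu$. Interlacing gives $\det H_{SS}\le\lambda_1\cdots\lambda_s$. Applying AM–GM to the numbers $i\lambda_i$ gives $d_s\le es^{-2}\sum_{i\le s}i\lambda_i$. Therefore
$$\sum_{s>\nu}d_s\le2e\sum_i\frac{i\lambda_i}{\max(i,\nu)}=2e\Psi_1.$$
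The theorem follows because $2e^2+2e<21$. ∎

## C Proofs for Section 4

We prove the lemmas of Subsection 4.2 first. An unsubscripted $C$ may change from line to line.

### Subsection 4.2 (Constructing the Rounding)

**Proof of Lemma 6.** Let $\theta$ be a $\mathbb Z$-basis of the group generated by $A-a_*$. Since $\pm1\in A$, it is also a basis of the rational span of $A$. For $X\ge1$, consider the lattice
$$\{(X^{r-1}z\cdot\theta,\ z_2/X,\dots,z_r/X):z\in\mathbb Z^r\},$$
which has determinant $|\theta_1|$.

A nonzero lattice vector of sup norm at most $1$ has $\|z\|_\infty\le CX$. By the type condition, its first coordinate has magnitude at least $X^{-\varepsilon}/C$. So the first minimum is at least $X^{-\varepsilon}/C$. Minkowski's second theorem bounds the product of the successive minima by a constant. Thus the last minimum, and hence the covering radius, is at most $CX^{(r-1)\varepsilon}$. For every real $y$, there is therefore $z\in\mathbb Z^r$ with
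$$|z\cdot\theta-y|\le CX^{-(r-1)(1-\varepsilon)},\qquad\|z\|_\infty\le C\big(X^{1+(r-1)\varepsilon}+|y|\big).\tag{4}$$

Because $a_*$ is interior, there are $\pi_a>0$, for $a\in A\setminus\{a_*\}$, with $\sum_a\pi_a=\frac12$ and $\sum_a\pi_a(a-a_*)=0$. Apply (4) with
$$y=c-\sum_a\lfloor T\pi_a\rfloor(a-a_*),\qquad X^{1+(r-1)\varepsilon}=\delta T,$$
where $\delta$ is a small constant. Note that $|y|\le|c|+2|A|$.

Write $z\cdot\theta=\sum_am_a(a-a_*)$ with integers $|m_a|\le C\|z\|_\infty$. Choose $\delta$ small, and then the constant in the lemma large, so that $X\ge1$ and $|m_a|\le T\pi_a-1$ for all $a$. The multiplicities $\lfloor T\pi_a\rfloor+m_a$ are then nonnegative and sum to at most $T$. Use each $a$ that many times, and fill the remaining places with $a_*$.

Since $(1-\varepsilon)/(1+(r-1)\varepsilon)\ge1-r\varepsilon$, the error in (4) is at most $CT^{-(r-1)(1-r\varepsilon)}\le CT^{1-\bar r}$. ∎

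Lemma 7 needs two auxiliary results. A nonempty family of sets is *$\kappa$-spread* if a uniformly random member contains any given set $Y$ with probability at most $\kappa^{-|Y|}$. We use the following published result.

**Spread lemma** ([10], building on [1]). *There is an absolute constant $C_0$ with the following property. Let $\mathcal P$ be a $\kappa$-spread family of subsets of $[n]$, with $n\ge3$. If each element of $[n]$ is kept independently with probability $p\ge C_0\ln n/\kappa$, then the kept set contains a member of $\mathcal P$ with probability at least $1/2$.*

**Lemma 9.** *There is an absolute constant $C_1\ge1$ such that any $Q\le n$ families of subsets of $[n]$, each $\kappa$-spread with $\kappa\ge C_1QL^2$, have pairwise disjoint members, one from each family.*

*Proof.* Color the elements of $[n]$ independently and uniformly with $Q$ colors. Put $t=\lceil\log_2(2n)\rceil$. Each color class stochastically dominates a union of $t$ independent random sets of density $1/(Qt)$. By the spread lemma, the $i$th class contains no member of the $i$th family with probability at most $2^{-t}\le1/(2n)$. A union bound finishes the proof. ∎

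**Lemma 10.** *Let $\mathcal I\subseteq[n]$ and $u\ge1$. Suppose that each $U\subseteq\mathcal I$ with $|U|\ge u$ has a vector $v_U\in[0,1]^n$, supported on $U$, with $\|v_U\|_1\ge|U|/8$. Let $\mathcal K$ be the convex hull of $0$ and the vectors $\pm v_U$, and put $\alpha=32(1+\ln n)$. Then there is $G\subseteq\mathcal I$ with $|\mathcal I\setminus G|<4u$ such that $\alpha\mathcal K$ contains every $x$ supported on $G$ with $\|x\|_\infty\le1$.*

*Proof.* Define the seminorm $\|y\|_*=\max_{v\in\mathcal K}\langle y,v\rangle$. Suppose $y$ has $t\ge2u$ coordinates in $\mathcal I$ of magnitude at least $1$. At least half of them share a sign. Taking these as $U$ gives
$$\|y\|_*\ge t/16.\tag{5}$$

Start with $G=\mathcal I$. If $\alpha\mathcal K$ does not contain the cube on $G$, separation gives $y$ with $\alpha\|y\|_*<\sum_{j\in G}|y_j|$. Sort the magnitudes on $G$ as $y_1^*\ge y_2^*\ge\cdots$. Choose $t$ to maximize $ty_t^*$, and rescale so that $y_t^*=1$. Then $\sum_{j\in G}|y_j|\le(1+\ln n)t$. We have found a nonempty set $Y\subseteq G$ with
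$$|y_j|\ge1\ \text{ on }Y,\qquad\|y\|_*<|Y|/32.$$
Remove $Y$ from $G$ and repeat.

Suppose that at some stage a total of $t'\ge4u$ coordinates have been removed. Add up the vectors $y$ found so far, with independent random signs. Each removed coordinate of the sum has magnitude at least $1$ with probability at least $1/2$, as one sees by conditioning on all signs except that of the vector that removed it. So some choice of signs gives at least $t'/2$ such coordinates. By (5), that sum has seminorm at least $t'/32$. By the triangle inequality, its seminorm is less than $t'/32$.

This contradiction shows that the process stops with fewer than $4u$ coordinates removed. ∎

**Proof of Lemma 7.** With $C_1$ and $\alpha$ as above, set
$$R=\lceil r\log_2n\rceil,\qquad J=\lceil8\alpha^2\ln(4n)\rceil,\qquad T=\Big\lfloor\frac g{2C_1L^2RJ}\Big\rfloor.$$
Then $R\asymp L$, $J\asymp L^3$ and $T\asymp g/L^6$. The assumption $g\ge CL^6$ makes $T$ large enough for Lemma 6.

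*Step 1: spread families with almost equal sums.* Let $u=g\lceil C_2dL\rceil$ for a large constant $C_2$. Fix $U\subseteq\mathcal I$ with $|U|\ge u$. Choose $s=\lfloor|U|/g\rfloor$ disjoint groups of size $g$ inside $U$. Let $S$ be a random transversal, which contains one independent uniform element of each group.

For a unit vector $\xi$, the variable $\langle\xi,B\mathbf 1_S\rangle$ is a sum of independent terms bounded by $M^{-1/2}\le g^{-1/2}$. Its variance is at most $\|B^T\xi\|^2/g=1/g$. By Bernstein's inequality and a union bound, at least half of the $g^s$ transversals satisfy
$$|\langle\xi,B(\mathbf 1_S-\mathbf E\mathbf 1_S)\rangle|\le CL\|\xi\|/\sqrt g\qquad\text{for all }\xi\in\Xi.\tag{6}$$

The vectors $\Pi B\mathbf 1_S$ lie in a $d$-dimensional ball of radius $\sqrt n$. Partition this ball into at most $n^{Cd}$ cells of diameter at most $n^{-r-2}$. For large $C_2$ we have $n^{Cd}\le2^{s/2-1}$. Thus some family $\mathcal S$ of at least $g^s2^{-s/2}$ transversals satisfies (6) and maps into a single cell.

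Let $\mathcal S_Y$ denote the members of $\mathcal S$ that contain $Y$. Choose $Y$ maximal under inclusion subject to
$$|\mathcal S_Y|\ge(2/g)^{|Y|}|\mathcal S|.$$
The empty set satisfies this condition, so such a $Y$ exists. Since $|\mathcal S_Y|\le g^{s-|Y|}$, we have $|Y|\le s/2$. By maximality, the family $\mathcal P_U=\{S\setminus Y:S\in\mathcal S_Y\}$ is $(g/2)$-spread.

Let $x_U$ be the average of $\mathbf 1_P$ over $P\in\mathcal P_U$, and put $v_U=(g/2)x_U$. Spreadness gives $v_U\in[0,1]^n$. Also $\|v_U\|_1\ge gs/4\ge|U|/8$. Each vector $\mathbf 1_P-x_U$ is an average of differences $\mathbf 1_S-\mathbf 1_{S'}$ with $S,S'\in\mathcal S$. Hence every $P\in\mathcal P_U$ satisfies
$$\|\Pi B(\mathbf 1_P-x_U)\|\le n^{-r-2},\qquad|\langle\xi,B(\mathbf 1_P-x_U)\rangle|\le CL\|\xi\|/\sqrt g\quad(\xi\in\Xi).\tag{7}$$

*Step 2: a short expansion of $x$.* Apply Lemma 10 $R$ times, each time to the set produced by the previous application. This gives sets $\mathcal I=G^0\supseteq G^1\supseteq\dots\supseteq G^R$. Put $G=G^R$. This set does not depend on $x$, and $|\mathcal I\setminus G|\le4uR\le CgdL^2$.

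Suppose $x'$ is supported on $G^{a+1}$ and $\|x'\|_\infty\le\gamma$, where $\gamma>0$. Then $x'/(\gamma\alpha)$ is the mean of a distribution on $0$ and the vectors $\pm v_U$ with $U\subseteq G^a$. Draw $J$ independent samples from it. By Hoeffding's inequality, their average is within $1/(2\alpha)$ of the mean in every coordinate, except with probability at most $2ne^{-J/(8\alpha^2)}\le\frac12$.

So we can subtract from $x'$ at most $J$ terms of the form $\pm(\gamma\alpha/J)v_U$, leaving a vector supported on $G^a$ with sup norm at most $\gamma/2$. Starting from $x$ and doing this $R$ times, we obtain
$$x=\sum_{f=1}^Fc_fx_{U_f}+\tau',\qquad F\le RJ,\qquad|c_f|\le\frac{\alpha g}{2J}\|x\|_\infty,\qquad\|\tau'\|_\infty\le n^{-r}.$$

We have $\alpha g/J\asymp L^4T$. The assumption $\|x\|_\infty\le1/(CL^4)$ therefore puts every $c_f$ in the range of Lemma 6.

*Step 3: placing the expansion on the grid.* Lemma 6 gives points $a_{f,t}\in A$ with
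$$\sum_{t=1}^T(a_{f,t}-a_*)=c_f+e_f,\qquad|e_f|\le CT^{1-\bar r}.$$
Since $g/2\ge C_1FTL^2$, Lemma 9 gives pairwise disjoint sets $P_{f,t}\in\mathcal P_{U_f}$. Define
$$\zeta=\sum_{f,t}(a_{f,t}-a_*)(\mathbf 1_{P_{f,t}}-x_{U_f}),\qquad\tau=\sum_fe_fx_{U_f}-\tau'.$$
Then $x+\zeta+\tau=\sum_{f,t}(a_{f,t}-a_*)\mathbf 1_{P_{f,t}}$. By disjointness, every coordinate of this vector lies in $A-a_*$.

The sum defining $\zeta$ has at most $RJT\le g/L^2$ terms, with coefficients of magnitude at most $2$. Both bounds on $\zeta$ now follow from (7) and $g\le n$. Finally,
$$\|\tau\|_\infty\le RJ\cdot CT^{1-\bar r}\cdot\frac2g+n^{-r}\le CT^{-\bar r}\le C(L^6/g)^{\bar r}.\qquad∎$$

### Subsection 4.1 (The Optimal Exponent)

**Proof of Theorem 4.** For $w\in[-\frac12,\frac12]^n$ and $q\in A^n$, the loss is at most $\lambda_1\|B(w-q)\|^2+3n\lambda_{k+1}$. It therefore suffices to find $q$ with
$$\|B(w-q)\|\le C\sqrt n\,(L^{18}/M)^{\bar r}.\tag{8}$$
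Set
$$h=\lfloor\log_2n\rfloor+1,\qquad\beta=\frac1{8h},\qquad\eta=\frac1{4h^2},\qquad g=\Big\lfloor\frac M{C_3L^{12}}\Big\rfloor,$$
where $C_3$ is a large constant. We may assume $M\ge C_4L^{18}$, with $C_4$ large in terms of $C_3$, since otherwise nearest rounding satisfies (8). In particular, $g$ satisfies the hypothesis of Lemma 7.

*Step 1: reserving the pools.* Assign each coordinate independently to $\mathcal I_0$ with probability $1/2$, or to one of the pools $\mathcal I_1,\dots,\mathcal I_h$ with probability $\beta$ each. With the remaining probability $3/8$, leave it unassigned.

The matrix Chernoff bound [22] concerns a sum of independent positive semi-definite $k\times k$ matrices of norm at most $1/M$. If the sum has mean $pI$ and $0<\delta<1$, then it lies between $(1-\delta)pI$ and $(1+\delta)pI$ except with probability at most $2ke^{-\delta^2pM/3}$. Hence, with probability at least $3/4$,
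$$S_0:=\sum_{j\in\mathcal I_0}b_jb_j^T\succeq\tfrac14I,\qquad(1-\eta)\beta I\preceq\sum_{j\in\mathcal I_i}b_jb_j^T\preceq(1+\eta)\beta I\quad(1\le i\le h).\tag{9}$$

Define $\tilde w_j$ to be $w_j$ on $\mathcal I_0$, $a_*$ on the pools, and $(4w_j-a_*)/3$ on the unassigned coordinates. All these values lie in $[-1,1]$. Conditional on $\mathcal I_0$, the entries of $w-\tilde w$ are independent and bounded, with mean zero.

When $S_0\succeq I/4$, let $y$ be supported on $\mathcal I_0$ with entries
$$y_j=\langle B^TS_0^{-1}b_j,\ w-\tilde w\rangle.$$
Since $\|B^TS_0^{-1}b_j\|\le4/\sqrt M$, Hoeffding's inequality gives $\|y\|_\infty\le C\sqrt{L/M}\le\frac12$ with conditional probability at least $3/4$.

Fix an assignment for which this bound and (9) both hold. Then $w'=\tilde w+y$ lies in $[-1,1]^n$, equals $a_*$ on the pools, and satisfies $Bw'=Bw$.

*Step 2: assigning subspaces.* Starting from $\Pi_1=I$, we define sets $G_i$, matrices $Z_i$ and $\Phi_i$, and projections $\Pi_{i+1}$, for $i=1,\dots,h$ in turn. For $i\le h+1$, let
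$$\Xi_i=\{(Z_a\Phi_{a+1}\cdots\Phi_{i-1})^Tb_j:\ 1\le a<i,\ j\in[n]\},$$
where an empty product is the identity. This set depends only on the stages before $i$, and it has at most $hn\le n^2$ elements.

If $\Pi_i=0$, put $G_i=\emptyset$, $Z_i=0$, $\Phi_i=I$ and $\Pi_{i+1}=0$. Such a pool is left untouched.

Otherwise, obtain $G_i$ from Lemma 7 applied to $(\mathcal I_i,\Pi_i,\Xi_i)$, and put $S_i=\sum_{j\in G_i}b_jb_j^T$. Diagonalize $\Pi_iS_i\Pi_i$ on the range of $\Pi_i$. Let $\Pi_{i+1}$ project onto the eigenvectors with eigenvalue below $(1-2\eta)\beta$, and put $P_i=\Pi_i-\Pi_{i+1}$. Let $Z_i$ invert $\Pi_iS_i\Pi_i$ on the range of $P_i$ and vanish on its orthogonal complement. Finally, put $\Phi_i=I-S_iZ_i$. These definitions give
$$\|Z_i\|\le2/\beta,\qquad\Pi_iS_iZ_i=P_i,\qquad\Pi_i\Phi_i=\Pi_{i+1}.\tag{10}$$

We first check that the ranks halve. By (9), every unit vector $v$ in the range of $\Pi_{i+1}$ has $\sum_{j\in\mathcal I_i\setminus G_i}\langle v,b_j\rangle^2\ge\eta\beta$. Summing over an orthonormal basis of that range,
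$$\operatorname{rank}\Pi_{i+1}\le\frac{|\mathcal I_i\setminus G_i|}{\eta\beta M}\le\frac{CL^5g}M\operatorname{rank}\Pi_i\le\frac12\operatorname{rank}\Pi_i.$$
Since $k<2^h$, it follows that $\Pi_{h+1}=0$.

Next we bound $\Phi_i$. By (9), the matrix $E=(1+\eta)\beta I-S_i$ satisfies $0\preceq E\preceq2\beta I$. Also $P_iEP_i\preceq3\eta\beta I$. Hence $\|EP_i\|^2\le\|E\|\,\|P_iEP_i\|\le6\eta\beta^2$. From (10) and $(I-\Pi_i)Z_i=0$,
$$\Phi_i=(I-P_i)+(I-\Pi_i)EP_iZ_i,\qquad\text{so}\qquad\|\Phi_i\|\le1+2\sqrt{6\eta}\le1+3/h.$$
Products of at most $h$ of these matrices have norm at most $e^3$. Therefore
$$\|\xi\|\le CL/\sqrt M\qquad\text{for every }\xi\in\Xi_i\text{ and every }i.\tag{11}$$

*Step 3: stochastic rounding.* Round the entries of $w'$ independently and without bias to adjacent points of $A$, and call the result $q^0$. The pools keep the value $a_*$. Put $t_{h+1}=B(w'-q^0)$. By Hoeffding's inequality, we can fix an outcome with
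$$|\langle\xi,t_{h+1}\rangle|\le C\sqrt L\,\|\xi\|\le C\sqrt g\,\|\xi\|\qquad\text{for all }\xi\in\Xi_{h+1}.\tag{12}$$

*Step 4: cancelling the error.* Take $i=h,h-1,\dots,1$ in turn. Let $x^{(i)}$ be supported on $G_i$ with entries $x^{(i)}_j=\langle b_j,Z_it_{i+1}\rangle$. Obtain $\zeta^{(i)}$ and $\tau^{(i)}$ from Lemma 7, taking both to be zero for an untouched pool. Set
$$t_i=t_{i+1}-B(x^{(i)}+\zeta^{(i)})=\Phi_it_{i+1}-B\zeta^{(i)}.$$

We must check that $x^{(i)}$ is small enough for Lemma 7. Unrolling the stages already performed,
$$t_{i+1}=\Phi_{i+1}\cdots\Phi_ht_{h+1}-\sum_{a=i+1}^h\Phi_{i+1}\cdots\Phi_{a-1}B\zeta^{(a)}.$$
So $x_j^{(i)}$ is a signed sum of at most $h$ inner products. One is $\langle\xi,t_{h+1}\rangle$ with $\xi\in\Xi_{h+1}$. Each of the others is $\langle\xi,B\zeta^{(a)}\rangle$ with $\xi\in\Xi_a$. By (11), (12) and Lemma 7,
$$\|x^{(i)}\|_\infty\le CL^2\sqrt{g/M}\le\frac{C}{\sqrt{C_3}\,L^4}.$$
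Here $C$ does not depend on $C_3$, so a large $C_3$ gives the required bound.

Now let $q=q^0+\sum_i(x^{(i)}+\zeta^{(i)}+\tau^{(i)})$. The pools are disjoint and $q^0$ equals $a_*$ on them, so $q\in A^n$. Moreover,
$$B(w-q)=t_1-B\sum_i\tau^{(i)}.$$
By (10), $\Pi_it_i=\Pi_{i+1}t_{i+1}-\Pi_iB\zeta^{(i)}$. Since $\Pi_1=I$ and $\Pi_{h+1}=0$, this gives $\|t_1\|\le hn^{-r}$. The vectors $\tau^{(i)}$ have disjoint supports and $\|B\|=1$. Hence
$$\|B(w-q)\|\le hn^{-r}+C\sqrt n\,(L^6/g)^{\bar r}.$$
This implies (8), because $g\asymp M/L^{12}$ and $M\le n$. ∎

**Proof of Corollary 5.** The upper bounds are Theorem 4 with $\varepsilon=0$ and $\lambda_{k+1}=0$. For the second statement, use a grid of type $0$ and rational rank $2^b-1$.

For the lower bounds, apply Theorem 1 to the spectrum with $k$ ones and $n-k$ zeros. For this spectrum,
$$\Psi_p\ge\sum_{i\le k}(i/n)^p\ge\frac{k(k/n)^p}{p+1}.$$
In the second statement, use (1) with $r=2^b-1$ and $K=2^{2^b-2}$. These values hold for all $b$-bit grids at once. ∎

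## D Proofs for Section 5

### Subsection 5.1 (One-Pass Rounding Cannot Exploit the Grid)

**Proof of Theorem 8.** For a row with error $e=\hat w-w$, the LDL decomposition gives
$$\ell=\sum_jD_{jj}\Big(\hat w_j-w_j+\sum_{i<j}e_iU_{ij}\Big)^2.$$
Condition on the columns before $j$ and on the method's randomness. The inner sum is then fixed, $w_j$ is uniform modulo $1$, and $\hat w_j$ takes at most $N$ values. By (2), the square has expectation at least $1/(12N^2)$. This proves the first claim.

For the Hessian of Theorem 1, that theorem applied to LDLQ on the integers gives $\operatorname{tr}(D)/12\ge\Psi_1/80$. This proves the second claim. ∎
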